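\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IG}{\widehat{IG}}

\title{\bf The $m$th Gini index estimator: An elementary proof of unbiasedness for gamma populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of \cite{VilaSaulo2025} that the sample $m$th Gini index is unbiased under gamma sampling. The proof rescales the sample and applies the inequality $e^u\geqslant 1+u$. It needs no independence theorem, no integral representation and no interchange of limits or integrals.
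\end{abstract}

\section{Introduction}\label{sec:01}

The Gini coefficient measures inequality by comparing the expected gap between two incomes with the mean income. The $m$th Gini index of \cite{Gavilan2024} uses the expected range of $m$ incomes instead. Its natural estimator has the sample total $S$ in the denominator, and is therefore biased in general. Gamma populations are an exception, as shown by \cite{Baydil2025} for $m=2$ and by \cite{VilaSaulo2025} for every $m$.

The proofs known to us take one of two routes. The first, used in both of the papers just cited, writes $1/S=\int_0^\infty e^{-zS}\,{\rm d}z$, exchanges the order of integration and evaluates the resulting integrals. \cite{Zou2025} shortened it by observing that an exponential tilt of a gamma law is a change of scale. The second route, the shortest so far, quotes the theorem that $S$ is independent of the vector of sample proportions \citep{Pitman1937,Lukacs1955,Mosimann1962}. It was taken by \cite{Shih2025} for $m=2$, and by \cite{VilaSaulo2026} and \cite{VilaSauloQuintino2026} for classes of indices containing the $m$th Gini index. Here the work lies in the quoted theorem, whose usual proofs require either a change of variables to the simplex or a uniqueness theorem for integral transforms.

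In this note, we show that neither the integral representation nor the independence theorem is needed. Dividing the sample by $r>0$ does not change the estimator $\IG_m$. Together with $e^u\geqslant1+u$, this gives at once
\[
\E[\IG_m]\log r\leqslant (r-1)\,IG_m\qquad\text{for all } r>0,
\]
which forces $\E[\IG_m]$ to equal the population index $IG_m$. The link between tilting and rescaling is not ours: it underlies Pitman's result and is explicit in \citet[Corollary 2]{Zou2025}, the argument closest to the present one. We also borrow the classical idea that an ancillary statistic is uncorrelated with the score (Remark \ref{rem-score}). The contribution is the resulting proof, which we have not seen in the literature on these estimators.

Section \ref{sec:02} recalls the index and computes it for gamma laws. Section \ref{sec:03} proves unbiasedness and then, separately, the expectation formula that \cite{VilaSaulo2025} used to obtain it. Section \ref{sec:04} works out a small example, and Section \ref{sec:05} concludes.

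\section{The population index for gamma distributions}\label{sec:02}

Let $X_1,X_2,\ldots$ be independent copies of a non-negative random variable $X$. For a finite non-empty set $A$ of indices, write
\[
R_A=\max_{i\in A}X_i-\min_{i\in A}X_i .
\]
If $\mu=\E[X]\in(0,\infty)$ and $m\geqslant2$ is an integer, the $m$th Gini index of $X$ is
\begin{equation}\label{index}
IG_m=\frac{\E[R_{\{1,\ldots,m\}}]}{m\mu}.
\end{equation}
For $\alpha,\lambda>0$, the law $\text{Gamma}(\alpha,\lambda)$ has density $\lambda^\alpha x^{\alpha-1}e^{-\lambda x}/\Gamma(\alpha)$ on $(0,\infty)$ and mean $\mu=\alpha/\lambda$.

The next formulas are due to \cite{VilaSaulo2025}. They give the value of the index but play no part in the proof of unbiasedness.

\begin{proposition}\label{prop-value}
If $X\sim\text{Gamma}(\alpha,\lambda)$, then
\begin{equation}\label{value-gamma}
IG_m=\frac{1}{m\alpha\Gamma^m(\alpha)}
\left[\int_0^\infty\{\Gamma^m(\alpha)-\gamma^m(\alpha,s)\}\,{\rm d}s
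-\int_0^\infty\Gamma^m(\alpha,s)\,{\rm d}s\right],
\end{equation}
where $\gamma(\alpha,s)=\int_0^s x^{\alpha-1}e^{-x}\,{\rm d}x$ and $\Gamma(\alpha,s)=\Gamma(\alpha)-\gamma(\alpha,s)$. In the exponential case $\alpha=1$,
\begin{equation}\label{value-exp}
IG_m=\frac1m\left[\sum_{k=1}^m\binom mk\frac{(-1)^{k+1}}{k}-\frac1m\right].
\end{equation}
\end{proposition}

\begin{proof}
The ratio \eqref{index} does not depend on the scale, so take $\lambda=1$. Then $\mu=\alpha$ and $X$ has distribution function $F(s)=\gamma(\alpha,s)/\Gamma(\alpha)$. The maximum and the minimum of $X_1,\ldots,X_m$ have survival functions $1-F^m$ and $(1-F)^m$. Their means are the integrals of these functions, which gives \eqref{value-gamma}. For $\alpha=1$, the two functions are $\sum_{k=1}^m\binom mk(-1)^{k+1}e^{-ks}$ and $e^{-ms}$, which gives \eqref{value-exp}.
\end{proof}

\section{Unbiasedness of the estimator}\label{sec:03}

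For $2\leqslant m\leqslant n$, put $S=X_1+\cdots+X_n$. The estimator of \cite{VilaSaulo2025} is
\begin{equation}\label{estimator}
\IG_m=\binom{n-1}{m-1}^{-1}\,\frac1S\sum_{|A|=m}R_A,
\end{equation}
where $A$ runs over the $m$-element subsets of $\{1,\ldots,n\}$ and $0/0$ is read as $0$. We have $0\leqslant\IG_m\leqslant1$, because $0\leqslant R_A\leqslant\sum_{i\in A}X_i$ and each index lies in $\binom{n-1}{m-1}$ of the sets $A$. By \eqref{index}, each of the $\binom nm$ ranges has mean $m\mu\,IG_m$, so
\begin{equation}\label{numerator}
\E[S\,\IG_m]=n\mu\,IG_m .
\end{equation}

\begin{theorem}\label{thm-main}
If $X\sim\text{Gamma}(\alpha,\lambda)$ with $\alpha,\lambda>0$, then for all $2\leqslant m\leqslant n$,
\[
\E[\IG_m]=IG_m .
\]
In particular, $\E[\IG_m]$ is given by \eqref{value-gamma}, and by \eqref{value-exp} for exponential populations.
\end{theorem}

\begin{proof}
Fix $r>0$. The variables $X_1/r,\ldots,X_n/r$ form a $\text{Gamma}(\alpha,r\lambda)$ sample, so their joint density is that of $X_1,\ldots,X_n$ multiplied by $r^{n\alpha}e^{-(r-1)\lambda(x_1+\cdots+x_n)}$. Both samples give the same value of \eqref{estimator}. Hence, using $e^u\geqslant1+u$ and then \eqref{numerator} with $\lambda\mu=\alpha$,
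\begin{align*}
\E[\IG_m]
&=\E\left[\IG_m\exp\{n\alpha\log r-(r-1)\lambda S\}\right]\\
&\geqslant\E[\IG_m]+n\alpha\left\{\E[\IG_m]\log r-(r-1)\,IG_m\right\}.
\end{align*}
Thus $\E[\IG_m]\log r\leqslant(r-1)\,IG_m$. Divide by $r-1$. Letting $r\downarrow1$ gives $\E[\IG_m]\leqslant IG_m$, and letting $r\uparrow1$ gives $\E[\IG_m]\geqslant IG_m$.
\end{proof}

\begin{remark}\label{rem-score}
The proof has a statistical reading. The score for $\lambda$ is $n\mu-S$, and in a regular model the derivative of the mean of a statistic is its covariance with the score \citep[Section 2.5]{Lehmann1998}. By \eqref{numerator}, this says that
\[
\frac{{\rm d}}{{\rm d}\lambda}\,\E[\IG_m]=n\mu\,\bigl(\E[\IG_m]-IG_m\bigr).
\]
So the bias vanishes because the estimator does not depend on the unit of measurement. The inequality $e^u\geqslant1+u$, applied to a likelihood ratio as in the usual proof of Gibbs' inequality, reaches this conclusion without differentiating under the integral sign.
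\end{remark}

\begin{remark}\label{rem-kernel}
The case $m=2$ is the theorem of \cite{Baydil2025}. More generally, the range in \eqref{index} and \eqref{estimator} may be replaced by any symmetric measurable function $g$ that is homogeneous of degree one and satisfies $0\leqslant g(x_1,\ldots,x_m)\leqslant x_1+\cdots+x_m$. The proof of unbiasedness is unchanged, and yields Theorem 3.1 of \cite{VilaSauloQuintino2026}.
\end{remark}

\cite{VilaSaulo2025} deduced Theorem \ref{thm-main} from the following formula, which they stated for absolutely continuous populations with finite mean, assuming that the integrals exist. It is no longer needed for that purpose, but we prove it for completeness, without those assumptions. The argument is a condensed form of theirs, and we claim no new idea in it; see also \citet[Theorem 1]{Zou2025}.

\begin{theorem}\label{thm-general}
Let $X$ be any non-negative random variable, with Laplace transform $\mathscr L(z)=\E[e^{-zX}]$. For $2\leqslant m\leqslant n$,
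\begin{align*}
\E[\IG_m]
&=\frac nm\int_0^\infty\!\!\int_0^\infty
\left\{\mathscr L^m(z)-\left(\E\left[\mathds 1_{\{X\leqslant t\}}e^{-zX}\right]\right)^m\right\}{\rm d}t\;\mathscr L^{n-m}(z)\,{\rm d}z\\
&\quad-\frac nm\int_0^\infty\!\!\int_0^\infty
\left(\E\left[\mathds 1_{\{X\geqslant t\}}e^{-zX}\right]\right)^m{\rm d}t\;\mathscr L^{n-m}(z)\,{\rm d}z,
\end{align*}
and both double integrals lie in $[0,1]$.
\end{theorem}

\begin{proof}
Let $M$ and $N$ be the maximum and the minimum of $X_1,\ldots,X_m$. By symmetry, $\E[\IG_m]=(n/m)(\E[M/S]-\E[N/S])$. Both ratios lie in $[0,1]$, and integrating first in $t$ shows that
\begin{align*}
\frac MS&=\int_0^\infty\!\!\int_0^\infty\Bigl(1-\prod_{i=1}^m\mathds 1_{\{X_i\leqslant t\}}\Bigr)\prod_{j=1}^ne^{-zX_j}\,{\rm d}t\,{\rm d}z,\\
\frac NS&=\int_0^\infty\!\!\int_0^\infty\prod_{i=1}^m\mathds 1_{\{X_i\geqslant t\}}\prod_{j=1}^ne^{-zX_j}\,{\rm d}t\,{\rm d}z,
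\end{align*}
all sides being zero when $S=0$. Take expectations inside the integrals by Tonelli's theorem. The expectation of each product factors, since the $X_i$ are independent, and the stated formula results.
\end{proof}

\section{Illustrative example}\label{sec:04}

Theorem \ref{thm-main} can be checked by hand for $n=m=2$ and $X\sim\text{Gamma}(2,1)$. Here $\IG_2=|2U-1|$, where $U=X_1/S$ has density $6u(1-u)$ on $(0,1)$. Therefore
\[
\E[\IG_2]=6\int_0^1|2u-1|\,u(1-u)\,{\rm d}u=\frac38 .
\]
On the population side, the minimum of two observations has mean $\int_0^\infty(1+s)^2e^{-2s}\,{\rm d}s=5/4$, so the maximum has mean $4-5/4=11/4$. Hence $IG_2=(11/4-5/4)/4=3/8$, as the theorem asserts.

\section{Concluding remarks}\label{sec:05}

We have derived the unbiasedness of the sample $m$th Gini index, for all gamma populations and all $2\leqslant m\leqslant n$, from the form of the gamma density and the inequality $e^u\geqslant1+u$. By \eqref{numerator}, unbiasedness means exactly that the estimator is uncorrelated with the sample total. This is weaker than independence, and comparing the sample with a slightly rescaled copy of itself is enough to prove it.

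\begin{thebibliography}{}

\bibitem[Baydil et~al., 2025]{Baydil2025}
Baydil, B., de~la Pe\~na, V.~H., Zou, H., and Yao, H. (2025).
\newblock Unbiased estimation of the Gini coefficient.
\newblock {\em Statistics and Probability Letters}, 222:110376.

\bibitem[Gavilan-Ruiz et~al., 2024]{Gavilan2024}
Gavilan-Ruiz, J.~M., Ruiz-G\'andara, \'A., Ortega-Irizo, F.~J., and Gonzalez-Abril, L. (2024).
\newblock Some notes on the Gini index and new inequality measures: The $n$th Gini index.
\newblock {\em Stats}, 7:1354--1365.

\bibitem[Lehmann and Casella, 1998]{Lehmann1998}
Lehmann, E.~L. and Casella, G. (1998).
\newblock {\em Theory of Point Estimation}.
\newblock Springer, New York, 2nd edition.

\bibitem[Lukacs, 1955]{Lukacs1955}
Lukacs, E. (1955).
\newblock A characterization of the gamma distribution.
\newblock {\em Annals of Mathematical Statistics}, 26:319--324.

\bibitem[Mosimann, 1962]{Mosimann1962}
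Mosimann, J.~E. (1962).
\newblock On the compound multinomial distribution, the multivariate $\beta$-distribution, and correlations among proportions.
\newblock {\em Biometrika}, 49:65--82.

\bibitem[Pitman, 1937]{Pitman1937}
Pitman, E.~J.~G. (1937).
\newblock The ``closest'' estimates of statistical parameters.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, 33:212--222.

\bibitem[Shih, 2025]{Shih2025}
Shih, J.-H. (2025).
\newblock Expectations of some ratio-type estimators under the gamma distribution.
\newblock arXiv:2505.05080.

\bibitem[Vila and Saulo, 2025]{VilaSaulo2025}
Vila, R. and Saulo, H. (2025).
\newblock The $m$th Gini index estimator: Unbiasedness for gamma populations.
\newblock arXiv:2504.19381. Published in {\em The Journal of Economic Inequality}, 24:589--599, 2026.

\bibitem[Vila and Saulo, 2026]{VilaSaulo2026}
Vila, R. and Saulo, H. (2026).
\newblock Bias analysis of a linear order-statistic inequality index estimator: Unbiasedness under gamma populations.
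\newblock arXiv:2602.14861.

\bibitem[Vila et~al., 2026]{VilaSauloQuintino2026}
Vila, R., Saulo, H., and Quintino, F. (2026).
\newblock Unbiased estimation of normalized scale-invariant indices under the Gamma distribution.
\newblock arXiv:2606.22712.

\bibitem[Zou et~al., 2025]{Zou2025}
Zou, H., Yao, H., and de~la Pe\~na, V.~H. (2025).
\newblock A scalable formula for the moments of a family of self-normalized statistics.
\newblock arXiv:2509.14428.

\end{thebibliography}

\end{document}
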